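\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\xx}{\mathbf x}

\title{A Second-moment Proof of Ranking Consistency\\ for the Weighted Leverage Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable screening is a common first step in regression when predictors outnumber observations. Zhong, Liu and Zeng proposed to screen by a weighted leverage score, built from the leading left and right singular vectors of the design matrix. Their main theorem states that, under a spiked covariance model, the sample scores converge uniformly to the population scores and inherit their ranking. In this article, we give a one-page proof that uses a scalar inequality, two second-moment calculations, and the inequalities of Weyl and Markov. It requires no asymptotic theory of sample eigenvectors. It also gives a finite-sample bound without sub-Gaussian tails, independent coordinates or distinct spikes. The printed theorem needs some care, because two of its conditions are incompatible and it presupposes a gap between the population scores. We prove it from a compatible subset of its conditions, and show by example that the gap cannot be deduced from them.
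\end{abstract}

\noindent\textbf{Keywords:} Variable screening; Leverage score; Sliced inverse regression; Spiked covariance model

\section{Introduction}

In many regression problems the number of predictors $p$ exceeds the sample size $n$, although few predictors affect the response. A screening method assigns a score to each predictor and discards those with low scores. Fan and Lv (2008) used marginal correlation for this purpose, and Zhu et al.\ (2011) and Li et al.\ (2012) developed marginal scores that require no regression model. A score is \emph{ranking consistent} if, with probability tending to one, it places every true predictor above every redundant one.

Zhong, Liu and Zeng (2023), abbreviated ZLZ below, introduced a score that uses the predictors jointly. Their weighted leverage score combines a truncated singular value decomposition with the slicing scheme of Li (1991). Their main result, Theorem 3.10, asserts uniform convergence and ranking consistency in the spiked model of Johnstone (2001). ZLZ adopt conditions from Fan and Wang (2015) in order to obtain the asymptotic behavior of the individual spiked eigenvalues and eigenvectors. That theory assumes independent sub-Gaussian coordinates and well separated spikes. Our description of their approach rests on their main text, since the supplement containing the proof was not available to us. We know of no other proof of the theorem. The closest related result is that of Fan et al.\ (2017), who obtained convergence rates for sliced inverse regression on estimated factors.

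The individual eigenvectors are not needed. As ZLZ observe, the score is formed by applying one matrix $W$, a truncated inverse square root of the sample covariance $\hat\Sigma$, to the slice means. The population slice means lie in the span of the spiked eigenvectors of $\Sigma$, so it suffices to know how $W$ acts on such a vector $v$. If $\Sigma v=\lambda^2v$, then $\lambda W-I$ and $\hat\Sigma-\lambda^2I$ are diagonal in the same basis. Comparing their diagonal entries bounds $\lambda Wv-v$ in terms of $(\hat\Sigma-\Sigma)v$, whose second moment can be computed directly.

The comparison is a classical device. It underlies the residual bounds of Davis and Kahan (1970) and the Hilbert--Schmidt estimates for Lipschitz functions of matrices (Kittaneh, 1985; Andersson et al., 2016). Measuring dimension by an effective rank, as we do, is also standard (Koltchinskii and Lounici, 2017). None of these results is invoked below. Our contribution is to show that this one comparison reduces the theorem of ZLZ to variance calculations.

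Section 2 defines the score. Section 3 states the theorem of ZLZ and our results. Section 4 gives two examples that delimit what can be proved, and Section 5 is a short discussion. The proofs appear in the Supplementary Material at the end of the article; the whole proof of the main theorem is in S.1 and S.2.

\section{Model-free screening by the weighted leverage score}

\subsection{The regression model}

Let $(\xx_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x\in\mathbb R^p$ has mean zero and positive definite covariance $\Sigma$. The law of $(x,y)$ may depend on $n$. In the general index model, $y$ and $x$ are independent given $B^Tx$, for a $p\times k$ matrix $B$. The nonzero rows of $B$ index the set $\T$ of true predictors.

Let $\bar\xx$ be the sample mean and $\hat\Sigma=n^{-1}\sum_i(\xx_i-\bar\xx)(\xx_i-\bar\xx)^T$. Write the spectral decompositions as
\[
\Sigma=\sum_{m=1}^p\lambda_m^2v_mv_m^T,\qquad
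\hat\Sigma=\sum_{m=1}^p\hat\lambda_m^2\hat v_m\hat v_m^T,
\]
with $\lambda_1\ge\dots\ge\lambda_p>0$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_p\ge0$. The variables $u_m=v_m^Tx/\lambda_m$ are uncorrelated, with mean zero and variance one. We write $A_{(j)}$ for the $j$th row of $A$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Sample and population scores}

Partition the range of $y$ into nonrandom slices $S_1,\dots,S_h$, and put $p_\ell=P(y\in S_\ell)>0$ and $\mu_\ell=\E(x\mid y\in S_\ell)$. Suppose that slice $\ell$ contains $n_\ell=n\hat p_\ell$ observations, with mean $\bar\xx_\ell$. Averages over empty slices are set to zero. In limit statements the slicing scheme is fixed: $h$ is constant and the $p_\ell$ are bounded away from zero. Slices with vanishing probability are treated in S.4.

Fix $d<\min(n,p)$. Let $\U\in\mathbb R^{n\times d}$ and $\V=(\hat v_1,\dots,\hat v_d)$ hold the leading left and right singular vectors of the centered design matrix, and let $\bar\U_\ell$ be the average of the rows of $\U$ in slice $\ell$. With $V_h=\sum_\ell p_\ell\mu_\ell\mu_\ell^T$, the sample and population scores are
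\begin{equation}\label{score}
\hat\omega_j=n\,\V_{(j)}\Big(\sum_{\ell=1}^h\hat p_\ell\bar\U_\ell^T\bar\U_\ell\Big)\V_{(j)}^T,
\qquad
\omega_j=\big(\Sigma^{-1/2}V_h\Sigma^{-1/2}\big)_{jj}.
\end{equation}
Jensen's inequality gives $\sum_\ell n_\ell\bar\U_\ell^T\bar\U_\ell\preceq\U^T\U=I$ and $V_h\preceq\Sigma$, so both scores lie in $[0,1]$. The factor $n$ in (\ref{score}) does not affect the ranking. It is implicit in ZLZ, who identify $\V\U_{(i)}^T$ with $\hat\Sigma^{-1/2}\xx_i$. Without it every sample score would be at most $1/n$.

Let $N$ and $\hat N$ be the $p\times h$ matrices with columns $\sqrt{p_\ell}\,\mu_\ell$ and $\sqrt{\hat p_\ell}\,(\bar\xx_\ell-\bar\xx)$. When $\hat\lambda_d>0$, define
\[
W=\sum_{m=1}^d\hat\lambda_m^{-1}\hat v_m\hat v_m^T .
\]
Since $\U_{im}=\hat v_m^T(\xx_i-\bar\xx)/(\sqrt n\,\hat\lambda_m)$, we have $\sqrt n\,\V\U_{(i)}^T=W(\xx_i-\bar\xx)$. The square roots of the scores are therefore row norms:
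\begin{equation}\label{rows}
\sqrt{\hat\omega_j}=\|(W\hat N)_{(j)}\|,\qquad
\sqrt{\omega_j}=\|K_{(j)}\|,\quad\text{where }K=\Sigma^{-1/2}N\text{ satisfies }\|K\|\le1 .
\end{equation}

\section{Theoretical Justification}

\subsection{The theorem of Zhong, Liu and Zeng}

Put
\[
\delta=\min_{j\in\T}\omega_j-\max_{j\notin\T}\omega_j,\qquad \rho_n=\frac{p}{\sqrt n\,\lambda_d^2}.
\]
We denote Conditions 3.1--3.4 and 3.6--3.9 of ZLZ by Z1--Z4 and Z6--Z9. Their constants do not depend on $n$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[Z1.] The law of $x$ is elliptically symmetric.
\item[Z2.] The eigenvalues of $\Sigma$ are bounded above and away from zero.
\item[Z3.] $\|V_h\|$ is bounded above, and $\lambda_{\min}(B^TV_hB)$ is bounded away from zero.
\item[Z4.] $\min_{j\in\T}\|B_{(j)}\|>C\|\cov(x_{\T^c},x_\T)\|/\lambda_{\min}(\var(x_\T))$ for a constant $C>0$.
\item[Z6.] The $u_m$ are i.i.d.\ and sub-Gaussian.
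\item[Z7.] The number $d$ is fixed, the spikes $\lambda_1^2>\dots>\lambda_d^2$ have constant ratios, and the other eigenvalues are bounded above and away from zero.
\item[Z8.] $p>n$, $\rho_n\to0$, and the average non-spiked eigenvalue is $\bar c+o(n^{-1/2})$ for a constant $\bar c>0$.
\item[Z9.] In every slice, $\E(u_m\mid y\in S_\ell)=0$ for $m>d$ and $\E(u_m^4\mid y\in S_\ell)<\infty$ for $m\le d$.
\end{itemize}
Under these conditions, Theorem 3.10 of ZLZ asserts that, for a constant $C_0>0$ and for $\xi\in(C_0\rho_n,\delta/2)$,
\begin{gather}
P\Big(\max_{1\le j\le p}|\hat\omega_j-\omega_j|<\xi\Big)\to1,\label{unif}\\
P\Big(\min_{j\in\T}\hat\omega_j>\max_{j\notin\T}\hat\omega_j\Big)\to1.\label{rank}
\end{gather}

Taken literally, the hypotheses cannot all hold. Condition Z8 forces $\lambda_d^2>\sqrt n/\rho_n\to\infty$, contrary to the upper bound in Z2. The upper bound in Z3 is also unsuitable: by Z9 it gives $\delta\le\|V_h\|/\lambda_d^2=o(\rho_n)$, which leaves no admissible $\xi$. We make no use of these conflicts. We discard Z1--Z4 and prove the assertion from Z6--Z9 alone.

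\subsection{A finite-sample bound and ranking consistency}

The proof requires only the following conditions.

\begin{condition}\label{c1}
$\E u_m^4\le\kappa$ for $m=1,\dots,p$.
\end{condition}
\begin{condition}\label{c2}
$\lambda_{d+1}^2\le\lambda_d^2/8$.
\end{condition}
\begin{condition}\label{c3}
Each slice mean $\mu_\ell$ lies in the span of $v_1,\dots,v_d$.
\end{condition}

Condition \ref{c1} weakens Z6 and allows the $u_m$ to be dependent. Condition \ref{c2} separates the spikes from the rest of the spectrum, but allows them to coincide or to have different orders of magnitude. Condition \ref{c3} is the first half of Z9.

\begin{theorem}\label{finite}
Assume Conditions \ref{c1}--\ref{c3}. Let $r=\tr\Sigma/\lambda_d^2$, $H=\sum_\ell p_\ell^{-1}$ and $\Delta=\max_j|\sqrt{\hat\omega_j}-\sqrt{\omega_j}|$. Then $\max_j|\hat\omega_j-\omega_j|\le2\Delta$, and for every $t>0$,
\begin{equation}\label{bound}
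P(\Delta\ge t)\le\frac{256\,\kappa r^2}{n}+\frac{32(H+\kappa d)\,r}{nt^2}.
\end{equation}
\end{theorem}

The theorem of ZLZ follows on substituting the size of $r$ in the spiked model.

\begin{theorem}[Theorem 3.10 of ZLZ]\label{main}
Assume Z6--Z9. Then
\begin{equation}\label{rate}
\max_{1\le j\le p}|\hat\omega_j-\omega_j|=O_P\Big(\frac1{\sqrt n}+\sqrt{\frac{p}{n\lambda_d^2}}\Big).
\end{equation}
Let $C_0>0$ be arbitrary, and let $\xi\in(C_0\rho_n,\delta/2)$ for all large $n$. Here $\xi$ may be a constant or, more generally, any sequence with $\sqrt n\,\xi\to\infty$. Then (\ref{unif}) and (\ref{rank}) hold.
\end{theorem}

The two theorems are proved in S.1 and S.2. When $p/\lambda_d^2\to\infty$, the rate in (\ref{rate}) is of smaller order than the threshold $\rho_n$ of ZLZ. When $p/\lambda_d^2$ is bounded, it is the parametric rate.

\subsection{The population gap}

The interval for $\xi$ presupposes $\delta>0$. Theorem 3.5 of ZLZ states that this follows from Z1--Z4, but Example \ref{ex1} below is a counterexample. The reason is that the score measures the rows of $\Sigma^{1/2}B$, whereas Z4 concerns the rows of $B$. The following consequence of the inverse regression identity of Li (1991), proved in S.3, gives a valid sufficient condition for a gap.

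\begin{proposition}\label{gap}
Assume Z1, normalize $B$ so that $B^T\Sigma B=I_k$, and put $\Gamma=\Sigma^{1/2}B$. Then
\[
\delta\ge\lambda_{\min}(B^TV_hB)\min_{j\in\T}\|\Gamma_{(j)}\|^2-\max_{j\notin\T}\|\Gamma_{(j)}\|^2 .
\]
\end{proposition}

\section{Two Examples}

This section shows that two stronger readings of Theorem \ref{main} are false. The existence of an admissible $\xi$ cannot be made part of the conclusion, and a sequence $\xi$ cannot be allowed to be of order $n^{-1/2}$. The examples play no part in the proof of the theorem.

Let $p=2n$, $z\sim N(0,I_p)$ and $x=\Sigma^{1/2}z$, where
\begin{equation}\label{design}
\Sigma^{1/2}=n\begin{pmatrix}2&1&0\\1&2&0\\0&0&2\end{pmatrix}\oplus I_{p-3}.
\end{equation}
Thus $d=3$, $(\lambda_1,\lambda_2,\lambda_3)=(3n,2n,n)$ and $\rho_n=2n^{-3/2}$. For $|a|+|b|<1$, let $P_{a,b}$ be the law of the sample when $y\in\{-1,1\}$ and
\[
\E(y\mid x)=a\sign(z_2)+b\sign(z_3).
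\]
Use the slices $\{-1\}$ and $\{1\}$. Each has probability $1/2$, and $\E(z\mid y=\pm1)=\pm\sqrt{2/\pi}\,(0,a,b,0,\dots,0)^T$. Hence Z1 and Z6--Z9 hold, and
\[
\omega_2=2a^2/\pi,\qquad\omega_3=2b^2/\pi,\qquad\omega_j=0\quad(j\ne2,3).
\]

We use the two-point argument of Le Cam (1973). Suppose that $(a,b)$ is $(1/2,0)$ or $(0,1/2)$, and replace $b$ by $b+L/\sqrt n$, with $n$ large. The likelihood ratio of one observation has second moment $1+4L^2/(3n)$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{lecam}
P_{a,b}(A)\ge e^{-4L^2/3}\,P_{a,\,b+L/\sqrt n}(A)^2 .
\end{equation}

\begin{example}\label{ex1}
Take $(a,b)=(1/2,0)$. The response depends on $x$ through $B^Tx=z_2=(2x_2-x_1)/(3n)$, so $\T=\{1,2\}$. The lower bounds in Z2 and Z3 hold. Since $x_\T$ and $x_{\T^c}$ are independent, Z4 holds with every $C$. Nevertheless $\omega_1=0$, so $\delta=0$. Removing the factor $n$ from (\ref{design}) leaves the population scores unchanged and makes Z1--Z4 hold in full. This disproves Theorem 3.5 of ZLZ.

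Under (\ref{design}) the sample ranking fails too. We have $r\le15$, $H=4$ and $\kappa=3$, so Theorem \ref{finite} gives a constant $M$ such that, for large $n$, $P_{a,b}(\Delta<M/\sqrt n)\ge1/2$ for all $(a,b)$. Under $P_{1/2,\,3M/\sqrt n}$ we have $\omega_1=0$ and $\sqrt{\omega_3}>2M/\sqrt n$, so the event $\{\hat\omega_3>\hat\omega_1\}$ has probability at least $1/2$. By (\ref{lecam}), its probability under $P_{1/2,0}$ is bounded away from zero. Thus (\ref{rank}) fails.
\end{example}

\begin{example}
Let $\xi=c/\sqrt n$ with $c>0$, and compare $P_{0,1/2}$ with $P_{0,\,1/2+4c/\sqrt n}$. In both models $\T=\{3\}$ and $\delta\ge1/(2\pi)$, so for any $C_0$ we have $\xi\in(C_0\rho_n,\delta/2)$ for large $n$. The two values of $\omega_3$ differ by more than $2\xi$, so the two events in (\ref{unif}) are disjoint. By (\ref{lecam}), they cannot both have probability tending to one under their respective laws.
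\end{example}

\section{Discussion}

Uniform consistency of the weighted leverage score rests on bounded fourth moments, one gap in the spectrum, slice means in the leading eigenspace, and $\tr\Sigma/\lambda_d^2=o(\sqrt n)$. The proof bounds all $p$ scores at once by a Frobenius norm. It therefore needs no union bound over predictors and no exponential tail inequality. Elliptical symmetry and the index model matter only for the population question of whether $\delta>0$.

As in the theorem of ZLZ, the score uses the true number $d$ of spikes. The conclusions carry over to any estimate $\hat d$ with $P(\hat d=d)\to1$, because the two scores agree on that event. We have not examined the information criteria that ZLZ propose for choosing $d$ and the model size.

\section*{Supplementary Material}

\subsection*{S.1\quad Proof of Theorem \ref{finite}}

Both scores lie in $[0,1]$, so $|\hat\omega_j-\omega_j|\le2\Delta$. It remains to prove (\ref{bound}).

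\medskip\noindent\textbf{Step 1. A deterministic bound.}
Let $\mathcal E$ be the event $\|\hat\Sigma-\Sigma\|_F\le\lambda_d^2/8$. Weyl's inequality states that $|\hat\lambda_i^2-\lambda_i^2|\le\|\hat\Sigma-\Sigma\|$ for all $i$ (Bhatia, 1997, Corollary III.2.6). On $\mathcal E$, Condition \ref{c2} therefore gives
\[
\hat\lambda_{d+1}\le\lambda_d/2\le\hat\lambda_d,\qquad\text{and so}\qquad\|W\|\le2/\lambda_d .
\]
Fix $m\le d$. In the basis $\hat v_1,\dots,\hat v_p$, the matrix $\lambda_mW-I$ is diagonal. Its entries are $c_i=(\lambda_m-\hat\lambda_i)/\hat\lambda_i$ for $i\le d$ and $c_i=-1$ for $i>d$. In the first case $\hat\lambda_i\ge\lambda_d/2$, and in the second $\lambda_m-\hat\lambda_i\ge\lambda_d/2$. In both cases,
\[
|c_i|\le\frac{2\,|\hat\lambda_i-\lambda_m|}{\lambda_d}\le\frac{2\,|\hat\lambda_i^2-\lambda_m^2|}{\lambda_d\lambda_m}.
\]
In the same basis, $\hat\Sigma-\lambda_m^2I$ is diagonal with entries $\hat\lambda_i^2-\lambda_m^2$. Applying both matrices to $v_m$ yields
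\begin{equation}\label{key}
\|(W\Sigma^{1/2}-I)v_m\|=\|(\lambda_mW-I)v_m\|\le\frac{2}{\lambda_d\lambda_m}\|(\hat\Sigma-\Sigma)v_m\|.
\end{equation}

By (\ref{rows}) and the triangle inequality,
\[
\Delta\le\|W\hat N-K\|_F\le\|W(\hat N-N)\|_F+\|(W\Sigma^{1/2}-I)K\|_F .
\]
By Condition \ref{c3}, the columns of $K$ lie in the span of $v_1,\dots,v_d$. Since $\|K\|\le1$, the square of the last term is at most $\sum_{m\le d}\|(W\Sigma^{1/2}-I)v_m\|^2$. Using (\ref{key}), we obtain on $\mathcal E$
\begin{equation}\label{det}
\Delta^2\le\frac8{\lambda_d^2}\Big\{\|\hat N-N\|_F^2+\sum_{m=1}^d\lambda_m^{-2}\|(\hat\Sigma-\Sigma)v_m\|^2\Big\}.
\end{equation}

\medskip\noindent\textbf{Step 2. Two second moments.}
With bars denoting sample averages,
\[
v_q^T(\hat\Sigma-\Sigma)v_m=\lambda_q\lambda_m\big\{(\overline{u_qu_m}-\E u_qu_m)-\bar u_q\bar u_m\big\}.
\]
By the Cauchy--Schwarz inequality, each of the two terms in braces has second moment at most $\kappa/n$. For the second term we use $\E\bar u_m^4\le\{\kappa+3(n-1)\}/n^3\le\kappa/n$, which holds because $\kappa\ge1$. Summing over $q$ gives
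\begin{equation}\label{m1}
\E\|(\hat\Sigma-\Sigma)v_m\|^2\le4\kappa\lambda_m^2\tr\Sigma/n,\qquad m=1,\dots,p.
\end{equation}

The $\ell$th column of $\hat N-N$ is $D_\ell-\sqrt{\hat p_\ell}\,\bar\xx$, where
\[
D_\ell=\sqrt{\hat p_\ell}\,(\bar\xx_\ell-\mu_\ell)+(\sqrt{\hat p_\ell}-\sqrt{p_\ell})\mu_\ell .
\]
Condition on the slice labels of the observations. The second summand is then constant. The first has mean zero and mean squared norm $n^{-1}\tr\var(x\mid y\in S_\ell)$, or zero if the slice is empty. Moreover, $\E(\sqrt{\hat p_\ell}-\sqrt{p_\ell})^2\le\E(\hat p_\ell-p_\ell)^2/p_\ell\le1/n$. Hence
\begin{equation}\label{slice}
\E\|D_\ell\|^2\le n^{-1}\E(\|x\|^2\mid y\in S_\ell)\le\tr\Sigma/(np_\ell).
\end{equation}
Since $\sum_\ell\hat p_\ell=1$ and $\E\|\bar\xx\|^2=\tr\Sigma/n$, it follows that
\begin{equation}\label{m2}
\E\|\hat N-N\|_F^2\le2(H+1)\tr\Sigma/n\le4H\tr\Sigma/n .
\end{equation}

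\medskip\noindent\textbf{Step 3. Markov's inequality.}
Summing (\ref{m1}) over all $m$ gives $\E\|\hat\Sigma-\Sigma\|_F^2\le4\kappa(\tr\Sigma)^2/n$, so $P(\mathcal E^c)\le256\kappa r^2/n$. Substituting (\ref{m1}) and (\ref{m2}) into (\ref{det}) gives $\E(\Delta^21_{\mathcal E})\le32(H+\kappa d)r/n$. Now (\ref{bound}) follows from $P(\Delta\ge t)\le P(\mathcal E^c)+t^{-2}\E(\Delta^21_{\mathcal E})$. \qed

\subsection*{S.2\quad Proof of Theorem \ref{main}}

Conditions \ref{c1} and \ref{c3} follow from Z6 and Z9. Condition \ref{c2} holds for large $n$, because $\lambda_d\to\infty$ by Z8 and $\lambda_{d+1}$ is bounded by Z7. Also by Z7,
\[
r=O(1+p/\lambda_d^2)=O(1+\sqrt n\,\rho_n).
\]
Thus $r^2/n\to0$, and (\ref{bound}) gives $\Delta=O_P(\sqrt{r/n})$, which proves (\ref{rate}). If $\xi>C_0\rho_n$ and $\sqrt n\,\xi\to\infty$, then
\[
\frac r{n\xi^2}=O\Big(\frac1{n\xi^2}+\frac1{C_0\sqrt n\,\xi}\Big)\to0,
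\]
so (\ref{bound}) with $t=\xi/2$ proves (\ref{unif}). On the event in (\ref{unif}), $\min_{j\in\T}\hat\omega_j-\max_{j\notin\T}\hat\omega_j>\delta-2\xi>0$. This proves (\ref{rank}). \qed

\subsection*{S.3\quad Proof of Proposition \ref{gap}}

Elliptical symmetry gives $\E(x\mid B^Tx)=\Sigma BB^Tx$. Since $y$ and $x$ are independent given $B^Tx$, we get $\mu_\ell=\Sigma BB^T\mu_\ell$, that is, $K=\Gamma B^TN$. By (\ref{rows}), $\omega_j=\Gamma_{(j)}(B^TV_hB)\Gamma_{(j)}^T$. The claim follows because $B^TV_hB\preceq B^T\Sigma B=I_k$. \qed

\subsection*{S.4\quad A remark on slices with vanishing probability}

Suppose that $h$ is fixed but some $p_\ell$ tend to zero. Only (\ref{slice}) needs attention. Since $P(n_\ell>0)\le np_\ell$ and $\E(\sqrt{\hat p_\ell}-\sqrt{p_\ell})^2\le2p_\ell$, the factor $n^{-1}$ in its middle term can be replaced by $a_\ell=\min(n^{-1},2p_\ell)\le\sqrt{2p_\ell/n}$. For a random variable $Q\ge0$, the Cauchy--Schwarz inequality gives
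\[
a_\ell\,\E(Q\mid y\in S_\ell)\le\E Q/n+\sqrt{2\var(Q)/n}.
\]
Take $Q=\|x\|^2$, for which $\E Q^2\le\kappa(\tr\Sigma)^2$. Then $\E(\Delta^21_{\mathcal E})=O(r/\sqrt n)\to0$ under Z6--Z9. So (\ref{unif}) and (\ref{rank}) hold for every admissible constant $\xi$, whatever the slice probabilities.

If the conditional moments in Z9 are bounded uniformly in $n$, all of Theorem \ref{main} remains valid. The spiked coordinates then contribute $O(\lambda_d^2/n)$ to $\E\|D_\ell\|^2$. For the others take $Q=\sum_{m>d}\lambda_m^2u_m^2$, whose mean and variance are $O(p)$ by Z6 and Z7. Their contribution is $O(p/n)$ because $p>n$. Thus $\E\|D_\ell\|^2=O(\tr\Sigma/n)$, as before.

\begin{thebibliography}{99}

\bibitem{acp} Andersson, F., M. Carlsson, and K.-M. Perfekt (2016). Operator-Lipschitz estimates for the singular value functional calculus. \emph{Proceedings of the American Mathematical Society 144}, 1867--1875.

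\bibitem{bh} Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem{dk} Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis 7}, 1--46.

\bibitem{fl} Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B 70}, 849--911.

\bibitem{fw} Fan, J. and W. Wang (2015). Asymptotics of empirical eigen-structure for ultra-high dimensional spiked covariance model. arXiv:1502.04733.

\bibitem{fxy} Fan, J., L. Xue, and J. Yao (2017). Sufficient forecasting using factor models. \emph{Journal of Econometrics 201}, 292--306.

\bibitem{jo} Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Annals of Statistics 29}, 295--327.

\bibitem{ki} Kittaneh, F. (1985). On Lipschitz functions of normal operators. \emph{Proceedings of the American Mathematical Society 94}, 416--418.

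\bibitem{kl} Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli 23}, 110--133.

\bibitem{lc} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics 1}, 38--53.

\bibitem{li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association 86}, 316--327.

\bibitem{lzz} Li, R., W. Zhong, and L. Zhu (2012). Feature screening via distance correlation learning. \emph{Journal of the American Statistical Association 107}, 1129--1139.

\bibitem{zlz} Zhong, W., Y. Liu, and P. Zeng (2023). A model-free variable screening method based on leverage score. \emph{Journal of the American Statistical Association 118}, 135--146. Statements and numbering refer to arXiv:2109.09936.

\bibitem{zllz} Zhu, L.-P., L. Li, R. Li, and L.-X. Zhu (2011). Model-free feature screening for ultrahigh-dimensional data. \emph{Journal of the American Statistical Association 106}, 1464--1475.

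\end{thebibliography}
\end{document}
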